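# Survey Bandits with No Questions to Spare

Claude

*Autonomous unpublished manuscript*

## Abstract

In survey bandits, a policy decides which of a user's $d$ features to collect before it picks an arm. If rewards depend on $s$ features, a policy that knows the model asks $s$ questions. We determine what a learner pays for a survey this short. Among regret bounds polynomial in $d$, the best exponent of the horizon is $4/5$. One spare question lowers it to $2/3$, and no fixed number of spare questions lowers it further.

## 1 Introduction

Krishnamurthy and Athey (2020) introduced survey bandits for applications in which every feature is a question that somebody must answer. Their Ridge SurveyUCB starts from the full survey, discards questions using a beta-min assumption, and has regret $\tilde O(d\sqrt{KT})$. Their benchmark is a target policy that asks only the $s$ questions that influence rewards. They prove that its reward can be approached, and study survey length in simulations.

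Imagine a clinic whose intake form has room for exactly $s$ questions, which may change from patient to patient. The target policy fits on this form. How much of the regret guarantee survives if the learner must fit on it too?

**Our contributions:** We find the optimal exponent of $T$ among guarantees polynomial in $d$.

| Questions per user | Upper bound, up to $\mathrm{poly}(d,K,\log T)$ | Lower bound, with $d\le T^\epsilon$ |
|---|---|---|
| $s$ | $T^{4/5}$ (Theorem 2) | $T^{4/5-\epsilon}$ (Theorem 1) |
| $s+k$, for fixed $k\ge1$ | $T^{2/3}$ (Theorem 3) | $T^{2/3-\epsilon}$ (Theorem 4) |

The lower bounds hold with two arms, i.i.d. users, a known beta-min parameter, interactive surveys and unlimited computation. In them, $s$ is a large constant. The upper bounds use zero-shot surveys and need neither beta-min nor a distributional assumption. They use the value of $s$ and are not computationally efficient. Our budget applies to every user, so the lower bounds do not concern average survey length.

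The main result is Theorem 1. It uses very many surveys whose predictions typically differ by about $\delta$. Comparing them by squared error takes about $\delta^{-4}$ costly samples, and balancing this against $\delta T$ suggests $T^{4/5}$. But a learner can use other tests. For instance, it can concentrate on users with a small predicted gap between the arms, for whom an error of $\delta$ is conspicuous. We mix errors of all magnitudes so that their traces cancel exactly, except in observations that cost constant regret. Theorem 3 shows that one more question defeats every such construction.

**Related work:** Bouneffouf et al. (2017) studied bandits with a fixed number of questions per user empirically. The closest theory is for online sparse regression with square loss. There, Foster et al. (2016) obtain $\mathrm{poly}(d)\sqrt T$ regret with two spare features. Cao et al. (2026) prove a lower bound of order $\sqrt{dT/(s(s+k))}$, and an upper bound of order $\binom ds^{1/2}\sqrt T\log T$ for $k\le1$. The $T^{2/3}$ lower bound of Hao et al. (2020) for sparse bandits concerns fully observed features in very high dimension. None of these results separates zero spare questions from one.

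We borrow several ideas. Lemma 1 is a locally dense code (Dumer et al., 2003). It uses the tensor argument of Austrin and Khot (2014) and Micciancio (2014), which Bhattiprolu et al. (2024) carried out over the reals with random integer matrices. Lower bounds by matching marginals appear in Bullins et al. (2016), and the balance behind $T^{2/3}$ is familiar from partial monitoring. Theorem 2 is a routine use of the estimator of Cesa-Bianchi et al. (2011) with exponential weights. Theorem 3 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and a volume argument in the spirit of Jiang et al. (2017).

## 2 Preliminaries

### 2.1 Problem Setting

At step $t\in[T]$ a user arrives with context $X_t\in\mathbb R^d$. The context may depend on the past, but not on the policy's current random choices. The policy observes some coordinates of $X_t$ and pulls an arm $i_t\in[K]$. It receives a reward $Y_t$ with conditional mean $X_t^\top\beta_{i_t}$.

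**Budget:** A policy has *budget* $m$ if it observes at most $m$ coordinates of each context. A *zero-shot* survey chooses them all at once. An *interactive* survey may choose each one after seeing the user's previous answers.

**Regret:** Let $R_T=\sum_t(\max_iX_t^\top\beta_i-X_t^\top\beta_{i_t})$.

**Notation:** We write $x_S$ for the restriction of $x$ to $S$, $1_S$ for an indicator vector, $e_j$ for a coordinate vector, and $Z^\pm=\max(\pm Z,0)$. The total variation measure of a signed measure $\mu$ is $|\mu|$.

### 2.2 Assumptions

**Assumption 1 (Sparsity).** The union of the supports of $\beta_1,\dots,\beta_K$ has at most $s$ elements, where $s\ge2$ is known.

**Assumption 2 (Boundedness).** $\|X_t\|_1\le1$, $\|\beta_i\|_1\le1$ and $|Y_t|\le1$.

An instance satisfying both is *simple* if users are i.i.d., $K=2$, $\beta_1=0$, and $\beta_2=1_{S^*}/s$ with $|S^*|=s$. Simple instances satisfy beta-min with parameter $1/(2s)$.

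In the lower bounds $T$ is large. Implicit constants may depend on the fixed parameters $r,n,b,a$ introduced below, and on nothing else.

## 3 Masks for Survey Bandits

We first construct noise that cancels on many special surveys and obscures every other short survey. Proofs are in Appendix A.

**Lemma 1 (Keys).** *Fix $n>r\ge1$ and a multiple $b$ of $20n$, and let $s=b^2$. There are $d=O(T^{4/r})$, a partition of $[d]$ into blocks $B_0,\dots,B_{s-1}$, and an integer matrix $A$ with $d$ columns, $O(d)$ rows and $O(1)$-bounded entries, with the following properties. Call $S$ a* key *if it has one element in each block and $A1_S=0$.*

1. *Each $1_{B_i}-1_{B_0}$, $i\geq 1$, is a row of $A$.*
2. *Every nonzero vector in $\ker A$ with at most $s+2b$ nonzero entries is a multiple of the indicator of a key.*
3. *There is a random key $S^*$, whose elements $j_1^*\in B_1,\dots,j_n^*\in B_n$ we call* stars*, such that any fixed set of size at most $s+2b$ contains more than $r$ stars with probability $O(T^{-2})$.*

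The *mask* is $\xi=\Gamma A^\top g$, where $g$ has independent standard logistic coordinates and $\Gamma\ge1$ is a large constant. It sums to zero over every key.

**Lemma 2 (Smoothness).** *If $|S|\le s+2b$ and $S$ contains no key, then $\xi_S$ has a positive density $\varphi_S$. On any fixed bounded set, the first and second derivatives of*
$$\psi(y)=\varphi_S(x-y)/\varphi_S(x)$$
*are $O(1/\Gamma)$, uniformly in $x$ and $S$. In particular, $\psi=1+O(1/\Gamma)$ there.*

By part 2 of Lemma 1, a set $S$ of this size contains at most one key. If it contains one, let $W$ be the sum of the answers on that key, and obtain $S'$ from $S$ by deleting the key's element in $B_0$. Observing $x_S$ is then equivalent to observing $(W,x_{S'})$, and Lemma 2 applies to $S'$.

## 4 General Lower Bound Analysis

Let $\Lambda=Cd^2\log T$ for a large constant $C$. An *environment* is a law of $(x,Z)\in\mathbb R^d\times\mathbb R$ with $Z=O(1)$. Users are drawn independently from it and have context $x/\Lambda$. Rewards are $\pm1$, with mean $0$ for arm 1 and $Z/(s\Lambda)$ for arm 2. The *loss* is $Z^+$ for arm 1 and $Z^-$ for arm 2, so regret is total loss divided by $s\Lambda$.

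Fix a number $v_0$. A step is *probing* if its survey contains no key, or if $W\le-1$ and arm 2 is pulled. It is *marked* if it is not probing and $W=v_0$.

**Lemma 3 (General lower bound).** *Let $0\le k\le2b$, $\Delta=o(1)$ and $\delta\le1$. Suppose there is an environment $Q$ under which, with probability $\Omega(1)$, all keys have sum $v_0$. Suppose that for each key $S^*$ there is an environment $P$ with $Z=\sum_{j\in S^*}x_j$ and $P(\|x\|_1>\Lambda)\le T^{-2}$. Assume that for each arm and each set $S$ of at most $s+k$ features containing at most $r$ stars:*

1. *The likelihood ratio $dP/dQ$ of $x_S$ and the reward is uniformly $1+O(\Delta)$ on probing steps and $1+O(1/T)$ on other steps.*
2. *Under $P$, the expected loss given $x_S$ is $\Omega(1)$ on probing steps and $\Omega(\delta)$ on marked steps.*

*Then every interactive policy with budget $s+k$ has, on some simple instance,*
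$$\mathbb ER_T\ge\Omega\left(\frac{\min\{\Delta^{-2},\delta T\}}{d^2\log T}\right)-1.$$

The proof is in Appendix B.

## 5 Surveys with No Spare Question

### 5.1 Silent Measures

A *pattern* is a triple $(w,u,D)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. Its *shape* is $(w,D)$ and its *payoff* is $Z=w+\sum_iD_i$. Its *view* from $J\subseteq[n]$ is
$$(W_J,u^J)=\Big(w+\sum_{i\in J}D_i,\ \ u+\sum_{i\in J}D_ie_i\Big).$$
In our instance, $D_i$ is the amount by which star $i$ is shifted relative to its block. A key containing the stars indexed by $J$ reveals $W_J$ and a masked copy of $u^J$.

For a finitely supported signed measure $\mu$ on patterns, let $F_J\mu$ and $G_J\mu$ be the images of $\mu$ and $Z\mu$ under this view. They determine the laws of the answers and the reward.

**Definition 1 (Silence).** The measure $\mu$ is *silent* if $F_J\mu=F_\emptyset\mu$ and $G_J\mu=G_\emptyset\mu$ whenever $|J|\le r$. It is *weakly silent* if this holds with the view replaced by $W_J$ alone.

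The next lemma, proved in Appendix C, is the heart of the paper.

**Lemma 4 (Cascade).** *Fix $r\ge1$ and $a\in(1,2)$. There are integers $n>r$ and $L\ge2$ with the following property. For every integer $M\ge1$, put $\delta=L^{-M}$ and $\Delta=\delta^a$. There is a finitely supported signed measure $\mu$ of total mass one, on patterns of norm $O(1)$, such that for all $|J|\le r$:*

- *(a) For every shape, $|\mu|(\text{shape})\le O(1)\,\mu(\text{shape})$. In particular, shapes have nonnegative mass.*
- *(b) $\int_{D\ne0}\|(w,u,D)\|^2\,d|\mu|=O(\Delta)$.*
- *(c) $F_J\mu=F_\emptyset\mu$. On views with first coordinate $v$, the total variation of $G_J\mu-G_\emptyset\mu$ is zero if $v>-1$, and is $O(\Delta)\,\mu(W_J=v)$ otherwise.*
- *(d) The events $\{Z\ge1\}$ and $\{Z\le-1\}$, and each shape $(0,\pm\delta e_i)$, have mass $\Omega(1)$. For $v\le-1$, the shape $(v,0)$ has mass $\Omega(1)\,\mu(W_J=v)$.*

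### 5.2 Regret Bounds

**Theorem 1 (Lower bound with $s$ questions).** *For every $\epsilon>0$ there is an $s$ such that, for all large $T$ and some $d\le T^\epsilon$, every interactive policy with budget $s$ has $\mathbb ER_T\ge T^{4/5-\epsilon}$ on some simple instance.*

Consequently no guarantee $C(s,K)\,d^{c}\,T^{\rho}$, with absolute constants $c$ and $\rho<4/5$, is possible with budget $s$. This holds however fast $C$ grows.

For the upper bounds, let $\mathcal G$ be the set of tuples $\theta=(\theta_1,\dots,\theta_K)$ with joint support of size at most $s$, with $\|\theta_i\|_1\le1$, and with entries in $\mathbb Z/T$. Then $\log|\mathcal G|=O(sK\log(dT))$. Rounding $\beta$ towards zero gives $\beta^\circ\in\mathcal G$, whose predictions are all within $1/T$ of the truth.

**Theorem 2 (Upper bound with $s$ questions).** *Under Assumptions 1 and 2, a zero-shot policy with budget $s$ has $\mathbb ER_T=O(d\sqrt K\,T^{4/5}\log^{1/5}|\mathcal G|)$.*

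Both theorems are proved in Appendix D.

## 6 Surveys with Spare Questions

With a spare question, a policy can compute one candidate's prediction and also sample an arbitrary feature. It can therefore correlate any other candidate's error with a nonlinear function of that prediction. We use
$$\phi(z)=\operatorname{sign}(z)\log(1+T|z|),$$
which is sensitive to small gaps at every scale. Put $m=dK$, $\eta=T^{-1/3}$ and
$$\tau=Cd^2K^3\log(1+2T)\log(dKT|\mathcal G|)\,T^{2/3},$$
where $C$ is a large absolute constant.

**Algorithm 1.** Start with $\mathcal C=\mathcal G$ and repeat the following epoch. If $\mathcal C$ becomes empty, play arbitrarily.

1. Choose $\theta^0,\dots,\theta^e\in\mathcal C$ spanning a simplex of largest volume in the affine hull of $\mathcal C$. Set the affine functions $\hat\Phi_{l,i,i'}$ to zero, for $0\le l\le e$ and $i,i'\in[K]$.
2. For each user, with probability $1-\eta$, ask the support of $\theta^0$ and pull the arm that $\theta^0$ prefers.
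3. Otherwise draw $l,i,i'$ and $j\in[d]$ uniformly. Ask $j$ and the support of $\theta^l$, pull arm $i$, and add to $\hat\Phi_{l,i,i'}(\theta)$ the function
$$\eta^{-1}(e+1)K^2\,(d\,\theta_{ij}X_{tj}-Y_t)\,\phi\big(X_t^\top(\theta^l_i-\theta^l_{i'})\big).$$
4. As soon as some $|\hat\Phi_{l,i,i'}|$ exceeds $4(m+1)\tau$ at a vertex, delete from $\mathcal C$ all points where it exceeds $2\tau$, and end the epoch.

**Theorem 3 (Upper bound with one spare question).** *Under Assumptions 1 and 2, Algorithm 1 is zero-shot, has budget $s+1$, and satisfies $\mathbb ER_T\le\mathrm{poly}(d,K,\log T)\,T^{2/3}$.*

**Theorem 4 (Lower bound with spare questions).** *For every $k\ge1$ and $\epsilon>0$ there is an $s$ such that, for all large $T$ and some $d\le T^\epsilon$, every interactive policy with budget $s+k$ has $\mathbb ER_T\ge T^{2/3-\epsilon}$ on some simple instance.*

The proofs are in Appendix E.

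## References

- Austrin, P. and Khot, S. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inf. Theory*, 2014.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Bhattiprolu, V., Guruswami, V., Lee, E. and Ren, X. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636, 2024.
- Bouneffouf, D., Rish, I., Cecchi, G. and Féraud, R. Context attentive bandits: contextual bandit with restricted context. *IJCAI*, 2017.
- Bullins, B., Hazan, E. and Koren, T. The limits of learning with missing data. *NeurIPS*, 2016.
- Cao, X., Li, J., Liang, L., Xu, M. and Zhang, X. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.
- Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. Efficient learning with partially observed attributes. *JMLR*, 2011.
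- Dumer, I., Micciancio, D. and Sudan, M. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory*, 2003.
- Foster, D., Kale, S. and Karloff, H. Online sparse linear regression. *COLT*, 2016.
- Hao, B., Lattimore, T. and Wang, M. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- Krishnamurthy, S. K. and Athey, S. Survey bandits with regret guarantees. arXiv:2002.09814, 2020.
- Micciancio, D. Locally dense codes. *CCC*, 2014.

## A Proofs for Masks

**Proof of Lemma 1.** Fix a prime $p\ge b^b$. Let $q$ be the least power of $p$ with $q\ge T^{2/r}$, and let $h=0.8\,b\log_pq$. Split $[bq]$ into $b$ groups of size $q$. A *transversal* is the indicator of a set with one element per group. Its *prefix* is its choice in the first $n$ groups.

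A uniform $H\in\mathbb F_p^{h\times bq}$ has the following properties with probability $1-o(1)$.

- Every nonzero kernel vector has support larger than $3b/4$. The expected number of exceptions is at most $(bqp)^{3b/4}q^{-0.8b}$.
- Any two independent kernel vectors have joint support larger than $3b/2$. The corresponding bound is $(bqp^2)^{3b/2}q^{-1.6b}$.
- At least half of the prefixes extend to a transversal in $\ker H$. For each prefix, the number of such extensions is a sum of pairwise independent indicators with total mean $q^{0.2b-n}\to\infty$. Apply Chebyshev's and Markov's inequalities.

Fix such an $H$ and one extension for each extendable prefix. View $H$ as an integer matrix with entries in $[0,p)$. On the chosen transversals $c$, the vector $Hc$ is divisible by $p$ and takes at most $b^h\le q$ values. Subtract the most frequent value from every column in the first group. This leaves $H$ unchanged modulo $p$, and its real kernel now contains at least $q^{n-1}/2$ transversals with distinct prefixes. The two support bounds hold over $\mathbb R$, since reduction modulo $p$ cannot increase the rank of a submatrix.

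The features are the $d=(bq)^2$ entries of a square matrix $\Theta$. The blocks are products of two groups, with $B_i$ the $i$th diagonal block for $1\le i\le n$. The rows of $A$ express the constraints
$$\Theta=\Theta^\top,\qquad H\Theta=0,\qquad \sum_{B_i}\Theta=\sum_{B_0}\Theta\ \text{ for all }i,\qquad\operatorname{tr}\Theta=b\sum_{B_0}\Theta.$$
This gives part 1. Also, $cc^\top\in\ker A$ for every transversal $c\in\ker H$.

Let $\Theta\in\ker A$. If its rank is at least two, it has more than $3b/2$ nonzero rows, each with more than $3b/4$ nonzero entries. Its support then exceeds $9b^2/8>s+2b$. If its rank is one, then $\Theta=\pm vv^\top$ has nonzero trace. All group sums of $v$ are therefore equal and nonzero. Either $v$ is a multiple of a transversal, or $\Theta$ has at least $(b+1)^2>s+2b$ nonzero entries. This proves part 2.

For part 3, take the key $cc^\top$ with $c$ uniform among the transversals with distinct prefixes found above. Any $r+1$ given features are all stars with probability at most $2q^{n-r-1}/q^{n-1}\le2T^{-2}$. A union bound finishes the proof. ∎

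**Proof of Lemma 2.** The columns of $A$ in $S$ are independent. Choose $|S|$ rows forming a nonsingular minor. Its inverse is bounded, because it is an integer matrix of bounded size with bounded entries. Conditioning on the other coordinates of $g$ writes $\varphi_S$ as a mixture of translates of a linear image of a product logistic density. The logistic density $f$ satisfies $|f'|,|f''|\le f$. So the first and second derivatives of $\varphi_S$ are $O(\varphi_S/\Gamma)$. In particular $\log\varphi_S$ is $O(1/\Gamma)$-Lipschitz, and the claim follows. ∎

## B Proof for the General Lower Bound

Run the policy until time $T$, or until it has made $N=\lceil c\Delta^{-2}\rceil$ probing steps. If it is about to ask a user for an $(r+1)$th star, *abort*: pull arm 1 and stop.

Given the past and the policy's randomness, the event that a step asks exactly $S$ is determined by $x_S$. Both hypotheses thus apply to the realized survey, even when it is interactive. If $\rho_t$ is the likelihood ratio of step $t$, the stopped transcripts satisfy
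$$\mathrm{KL}(Q\|P)=\mathbb E_Q\sum_t(\rho_t-1-\log\rho_t)=O(N\Delta^2+1/T).$$
For small $c$, Pinsker's inequality bounds their total variation distance by $1/4$.

Under $Q$, the unstopped run does not depend on $S^*$. By part 3 of Lemma 1, some key has abort probability $O(1/T)$. Fix this key. Whenever all keys have sum $v_0$, the step is probing or marked. So with $Q$-probability $1-o(1)$, there is no abort and the stopped run has either $N$ probing steps or $\Omega(T)$ steps that are probing or marked. This event has $P$-probability at least $1/2$.

Summing conditional expected losses over the steps before any abort gives expected total loss $\Omega(\min\{N,\delta T\})$ under $P$. Finally, condition each user on $\|x\|_1\le\Lambda$. The result is a simple instance. The law of the run changes by at most $1/T$ in total variation, so expected regret changes by at most one. ∎

## C Proofs for the Cascade

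Until the final rescaling, patterns have integer entries. Put $R=r+2$. The *hull* of a pattern is the interval $[w-\sum_iD_i^-,\,w+\sum_iD_i^+]$. The *dilation* $\mathcal E$ replaces $(w,u,D)$ by the uniform law on
$$(Lw+l,\,Lu,\,LD),\qquad 0\le l<L.$$
It extends linearly to measures and preserves silence.

The plan is to find a measure $\gamma$ whose trace, after adding a nonnegative measure, equals the trace of only $O(L^{-2})$ times $\mathcal E\gamma$. Iterating moves the trace to the largest scale.

### C.1 Generating Polynomials

In this appendix $t$ is a formal variable. The monomial $t^wU^iV^j$ denotes the uniform law on patterns $(w,0,D)$ in which $D$ has $i$ entries $+1$, $j$ entries $-1$, and zeros elsewhere. The monomial $t^w\bar U^i\bar V^j$ is defined likewise with entries $\pm L$. Polynomials denote signed measures, and $\ge$ is coefficientwise. Barred and unbarred variables never occur in the same monomial. The polynomials below do not depend on $n$, which is chosen larger than all their degrees in $U,V,\bar U,\bar V$.

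Let $J$ contain each index independently with probability $p$, and define
$$\Sigma\mu=\mathbb E_J\int t^{W_J}(1+\varepsilon)^{Z-W_J}\,d\mu\pmod{p^{r+1},\ \varepsilon^2}.$$
On polynomials, $\Sigma$ is the ring homomorphism that fixes $t$ and sends
$$U\mapsto pt+(1-p)(1+\varepsilon),\qquad V\mapsto p/t+(1-p)(1-\varepsilon).$$
With $\alpha=t-1$, we get
$$\begin{aligned}\Sigma(U-1)&=p\alpha+(1-p)\varepsilon,\\ \Sigma(U+V-2)&=p\alpha^2/t,\\ \Sigma(U+tV)&=1+t-(1-p)\alpha\varepsilon.\end{aligned}\tag{1}$$
For barred variables, replace $t$ by $t^L$ and $\varepsilon$ by $L\varepsilon$. Any product of $R$ factors from $\{U-1,V-1\}$ has image zero.

Write $\mu\simeq\mu'$ if $\Sigma(\mu-\mu')$ does not involve $p$. In that case $\mu-\mu'$ is weakly silent. Indeed, by symmetry its integral for a given $J$ depends only on $j=|J|$. Calling it $I_j$, we have
$$\sum_j\binom njp^j(1-p)^{n-j}(I_j-I_0)\equiv0\pmod{p^{r+1}},$$
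which successively gives $I_1=\dots=I_r=I_0$.

Our basic measures are
$$\gamma_{m,c}=\sum_{|w|\le c}t^w\sum_{l=0}^{2m}(U+tV)^l.$$
The coefficient of $t^wU^iV^j$ is at least one when $i+j\le2m$ and $|w|\le c-2m$. By (1), $\gamma_{m,c}\simeq h(t)(U+tV)$ for a Laurent polynomial $h$ depending only on $m$ and $c$.

### C.2 Changing Scale

**Lemma 5 (Splitting).** *For every large enough $c$, the measure $\gamma=\gamma_{R,c}$ has the following property. There is $C_0$ such that, for all large $L$, some $\pi_0\ge0$ satisfies $L^2\gamma+\pi_0\simeq C_0\,\mathcal E\gamma$.*

*Proof.* Call a Laurent polynomial in $t$ *flat* if its coefficients are $O(1/L)$ and its exponents are $O(L)$ in absolute value. The second implicit constant must depend only on $r$. Sums and products of flat polynomials are flat. For large $L$, multiplication by $h$ preserves flatness. Put
$$\lambda=L\alpha,\qquad\sigma=\frac1L\sum_{l=0}^{L-1}t^l,\qquad\sigma_1=\frac{1-\sigma}{\lambda}=-\frac1{L^2}\sum_{0\le j<l<L}t^j.$$
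Both $\sigma$ and $\sigma_1$ are flat, and $\lambda\sigma=t^L-1$. Let $\mathsf A=L(U-1)$ and $\mathsf B=L^2(U+V-2)$. Then
$$\Sigma\mathsf A=p\lambda+(1-p)L\varepsilon,\qquad\Sigma(t\mathsf B)=p\lambda^2.$$

*Step 1: reproduce the trace of $L^2\gamma$ with flat coefficients.* Define
$$\Phi=(1-\sigma^2)^{2r}(\lambda\mathsf A-t\mathsf B)\sum_{l=1}^r\Big(\frac{t\mathsf B}{\lambda^2}\Big)^l,\qquad\chi=\frac{1-(1-\sigma^2)^{2r}}{\sigma}.$$
Up to signs and bounded powers of $t$, the coefficients of $\Phi$ as a polynomial in $\mathsf A,\mathsf B$ are $\sigma_1^j(1-\sigma)^{2r-j}(1+\sigma)^{2r}$ with $1\le j\le2r$. These are flat, and so is $\chi$.

Since $(1-p)(p+\dots+p^r)\equiv p$, we have $\Sigma\Phi=(1-\sigma^2)^{2r}p\lambda L\varepsilon$. By (1), the terms involving $p$ in the images of $L^2(U+tV)$ and $\bar U+t^L\bar V$ are $p\lambda L\varepsilon$ and $\sigma p\lambda L\varepsilon$. Hence
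$$L^2\gamma\simeq h\Phi+h\chi(\bar U+t^L\bar V).$$

*Step 2: make the correction nonnegative.* The polynomials
$$\hat A=U^L=(1+\mathsf A/L)^L,\qquad\hat B=\Big(\frac{U+V}2\Big)^{L^2}=\Big(1+\frac{\mathsf B}{2L^2}\Big)^{L^2}$$
have nonnegative coefficients in $U,V$. After applying $\Sigma$, the binomial series terminate:
$$\hat A=\sum_{j=0}^{R-1}\binom LjL^{-j}\mathsf A^j,\qquad\mathsf A=\sum_{j=1}^{R-1}L\binom{1/L}j(\hat A-1)^j.$$
Their coefficients are bounded uniformly in $L$. The same holds for $\hat B$ and $\mathsf B$. Expanding in $\hat A-1,\hat B-1$ and dropping terms of degree at least $R$ gives
$$h\Phi\simeq\sum_{i,j<R}f_{ij}\hat A^i\hat B^j$$
with flat $f_{ij}$.

Take $\rho=\sigma^{2R}\rho_0$, where $\rho_0=(C/L)\sum_{|l|\le c'L}t^l$. For suitable $C$ and $c'=c'(r)$, we have $\rho\ge f_{ij}$ for all $i,j$. Thus $\pi_1=\sum_{i,j<R}(\rho-f_{ij})\hat A^i\hat B^j\ge0$, and
$$L^2\gamma+\pi_1\simeq\rho\sum_{i,j<R}\hat A^i\hat B^j+h\chi(\bar U+t^L\bar V).\tag2$$

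*Step 3: pass to large jumps.* By (1),
$$\Sigma(\sigma^2t\mathsf B)=\Sigma\big(t^L(\bar U+\bar V-2)\big),\qquad\Sigma\mathsf A=\Sigma(\bar U-1)+\sigma_1\Sigma(t\mathsf B).$$
So $\sigma^2\mathsf A$ and $\sigma^2\mathsf B$ have the same images as affine expressions in $\bar U,\bar V$. Expand the sum in (2) in $\mathsf A,\mathsf B$, keeping terms of degree below $R$. The factor $\sigma^{2R}$ supplies a $\sigma^2$ for each variable. Therefore the right side of (2) is equivalent to a polynomial $\Psi$ in $\bar U,\bar V$ of degree below $R$ with flat coefficients.

The measure $\mathcal E\gamma$ has coefficient at least $1/L$ on $t^w\bar U^i\bar V^j$ when $i+j\le2R$ and $|w|\le(c-2R)L$. The bound on the exponents of $\Psi$ does not depend on $c$. So for large $c$ there is $C_0$ with $C_0\mathcal E\gamma\ge\Psi$. Take $\pi_0=\pi_1+C_0\mathcal E\gamma-\Psi$. ∎

### C.3 Spreading and Lifting

**Lemma 6 (Spreading).** *For each $m\ge R$ there is $c_m$ such that the following holds for every integer $H\ge c_m$. Some $\omega\simeq0$ uses only monomials $t^wU^iV^j$ with $i,j\le m$ and hull in $[-H,H]$, and it has a positive coefficient on each such monomial with $|w|>c_m$.*

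*Proof.* The *height* of $t^wU^iV^j$ is $w+i$, the right end of its hull. Let
$$\Xi=t^{-m-1}(tV-1)\sum_{l=0}^m(U-1)^l\alpha^{m-l}.$$
We have $\Sigma(tV-1)=(1-\varepsilon)\Sigma(t-U)$ and $t-U=\alpha-(U-1)$. The sum therefore telescopes, and $\Sigma\Xi=(1-\varepsilon)(\alpha/t)^{m+1}$. All powers of $\Xi$ are thus equivalent to zero. The heights in $\Xi$ are at most zero, and its part of height zero is $V\sum_{l=0}^m(U/t)^l$.

Take the remainder of $\Xi+\dots+\Xi^m$ on division by $(U-1)^{m+1}$. This preserves the image under $\Sigma$ and lowers the height of every term it changes. The coefficients of $(U/t)^iV^j$ are then positive for $0\le i\le m$ and $1\le j\le m$. Add a small positive multiple of $(1-V)^m\sum_{l=0}^m(U/t)^l$, whose image is zero. We obtain $\Pi\simeq0$, with $i,j\le m$ throughout and no positive heights, in which all $(m+1)^2$ coefficients of height zero are positive.

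For a small constant $\eta>0$, consider $\Pi\sum_{l=0}^H\eta^lt^l$. Its coefficient at height $l\in[0,H]$ is $\eta^l$ times a positive constant plus $O(\eta^{l+1})$, and hence is positive. Its remaining terms have negative heights bounded independently of $H$. Adding its mirror image under $t\mapsto1/t$, $U\leftrightarrow V$ gives $\omega$. ∎

Call a shape *small* if $D\in\{0,\pm1\}^n$ has at most $r$ nonzero entries.

**Lemma 7 (Lifting).** *Let $\nu$ be weakly silent, with hulls in an interval $I$. There is a finitely supported $\nu^\circ$ such that $\nu-\nu^\circ$ is silent. It involves only small shapes with hull in $I$, and gives total mass zero to every shape.*

*Proof.* With further formal variables $z_1,\dots,z_n$, define the pair of Laurent polynomials
$$S_J(\nu)=\int(1,Z)\,t^wz^u\prod_{i\in J}\big((tz_i)^{D_i}-1\big)\,d\nu.$$
By inclusion–exclusion, silence means $S_J=0$ for $1\le|J|\le r$. Weak silence means the same at $z=(1,\dots,1)$.

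Expanding each factor as a geometric sum shows that both entries of $S_J(\nu)$ are combinations of the terms
$$m_{J,w,u}=t^wz^u\prod_{i\in J}(tz_i-1),\qquad[w,w+|J|]\subseteq I.$$
Let $i=\min J$. The two patterns $(w,u,1_J)$ and $(w+1,u+e_i,1_J-2e_i)$ both have hull $[w,w+|J|]$. Their values of $S_J$ are
$$(1,w+|J|)\,m_{J,w,u}\qquad\text{and}\qquad-(1,w+|J|-1)\,m_{J,w,u},\tag3$$
and their $S_{J'}$ vanish unless $J'\subseteq J$. The two coefficient vectors in (3) span $\mathbb R^2$. Working down from $|J|=r$, we can therefore match every $S_J(\nu)$ by a combination $\nu^\circ$ of these patterns.

Now set $z=(1,\dots,1)$, so that all $S_J(\nu^\circ)$ vanish. Suppose some shape has nonzero mass under $\nu^\circ$, and choose one for which the support $J$ of $D$ is maximal. Only shapes with support $J$ contribute to $S_J$. Their contributions (3) are linearly independent as $w$ varies, which is a contradiction. ∎

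### C.4 Proof of Lemma 4

*One step of the cascade.* Take $\gamma$ from Lemma 5 with $c\ge c_R+2R$. Since $a<2$, we can fix a large $L$ with $\kappa:=L^{-a}\ge2C_0L^{-2}$. Take $H\ge c_R$ so that $[-H,H]$ contains all hulls of $\gamma$, $\pi_0$ and $\mathcal E\gamma$, and take $\omega$ from Lemma 6 with $m=R$. For small $\eta>0$, the measure
$$\pi=\gamma+\eta\omega+2L^{-2}\pi_0+(\kappa-2C_0L^{-2})\,\mathcal E\gamma$$
is nonnegative, and is positive on all small shapes with hull in $[-H,H]$. By Lemma 5, $\nu=\gamma+\pi-\kappa\mathcal E\gamma\simeq0$. Let $\nu^\circ$ be given by Lemma 7.

*The last step.* Apply Lemma 6 with $m=2R$, and add a small multiple of the result to $\gamma_{2R,\,c_{2R}+4R}$. Translate the sum so that the hulls of the latter measure lie in $(-\infty,-2]$. Choose the interval in Lemma 6 long enough that its translate $I$ contains all hulls of $\gamma$.

After multiplication by a large constant, we obtain $\vartheta+\omega_1\ge2\gamma$. Here $\omega_1\simeq0$ has hulls in $I$, and $\vartheta$ is a positive combination of terms $t^w(U+tV)^l$ with hulls in $(-\infty,-2]$. The sum is positive on every shape occurring in either summand, and on every small shape with hull in $I$. Let $\omega_1^\circ$ be given by Lemma 7.

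Obtain $\tilde\vartheta$ from $\vartheta$ by setting $u_i=1$ wherever $D_i=-1$. Up to its total mass, a term $t^w(U+tV)^l$ then has the following description. On $l$ random coordinates, $(u_i,u_i+D_i)$ is independently $(0,1)$ or $(1,0)$ with equal probability, and $W_J=w+\sum_iu^J_i$. Thus $F_J\tilde\vartheta$ does not depend on $J$.

*Assembly.* Let $\mu_0$ be the uniform law on the patterns $(w,0,0)$ with $|w|\le C_1L^M$. Here $C_1\ge2$ is a constant large enough to cover all hulls below. Set
$$\mu=\mu_0+\sum_{l=0}^{M-1}\kappa^l\mathcal E^l(\nu-\nu^\circ)+\kappa^M\mathcal E^M(\omega_1-\omega_1^\circ)+\kappa^M\mathcal E^M\tilde\vartheta.\tag4$$
Telescoping gives
$$\mu=\mu_0+\gamma+\sum_{l=0}^{M-1}\kappa^l\mathcal E^l(\pi-\nu^\circ)+\kappa^M\mathcal E^M(\tilde\vartheta+\omega_1-\gamma-\omega_1^\circ).\tag5$$
The two measures in parentheses in (5) do not depend on $M$. Each gives positive total mass to every shape that occurs in it, so each satisfies (a). Sums and dilations preserve (a) with the same constant. The total mass of $\mu$ is $\Theta(1)$. Normalize it, and multiply all patterns by $\delta$. Note that $\kappa^M=\Delta$.

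Patterns at level $l$ now have norm $O(L^{l-M})$. Since $\kappa L^2>1$,
$$\sum_{l\le M}\kappa^lL^{2(l-M)}=O(\Delta),$$
which proves (b).

The uniform offsets in $\mathcal E^l$ give level $l$ total variation $O(\kappa^lL^{-l})$ on each event $\{W_J=v\}$. Meanwhile $\mu_0$ gives every attainable $v$ mass $\Omega(\delta)$. All terms of (4) except the last are silent. The last has invariant $F_J$, lives on $W_J\le-1$, and has variation $O(\Delta\delta)$ at each $v$. This proves (c).

The first claim of (d) follows from the terms $\mu_0$ and $\gamma$ in (5). Only levels $l\ge M-O(1)$ reach a value $v\le-1$, so $\mu(W_J=v)=O(\delta)$ there. This gives the second claim. ∎

## D Proofs for Theorems 1 and 2

**Proof of Theorem 1.** Fix $r\ge20/\epsilon$ and $a\in(1,2)$ with $2a/(1+2a)\ge4/5-\epsilon/4$. Apply Lemma 4 with $\delta=\Theta(T^{-1/(1+2a)})$, and then Lemma 1 with $b=20n$. For a pattern, put
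$$y^0=w1_{B_0}+\sum_{i=1}^nu_i(1_{B_i}-1_{B_0}),\qquad y^1=y^0+\sum_{i=1}^nD_ie_{j_i^*}.$$
Let $Q$ and $P$ be the images of the product of $\mu$ and the law of $g$ under $(\xi+y^0,Z)$ and $(\xi+y^1,Z)$, respectively.

These are probability laws, although $\mu$ is signed. By part 1 of Lemma 1, they depend on $u$ only through $u+\Gamma g'$, where $g'$ consists of $n$ coordinates of $g$. A bounded shift changes the density of $\Gamma g'$ by a factor $1+O(1/\Gamma)$. By (a), the joint density of the shape and $u+\Gamma g'$ is therefore nonnegative for large constant $\Gamma$.

Under $P$, the sum over $S^*$ is $Z$. The law $Q$ does not depend on $S^*$, and under it all keys have sum $w$. By (d), this equals $v_0=0$ with probability $\Omega(1)$. The tail condition in Lemma 3 follows from the logistic tails and the bounded total mass of $|\mu|$. We now check the two numbered hypotheses with $k=0$.

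*Surveys without a key.* For arm 2, the density of $x_S$ and reward $\pm1$ is
$$\varphi_S(x_S)\int\tfrac12\Big(1\pm\frac Z{s\Lambda}\Big)\psi(y_S)\,d\mu,$$
with $y=y^1$ under $P$ and $y=y^0$ under $Q$. For arm 1, omit the term in $Z$. By (a) and Lemma 2, both integrals are $\Theta(1)$. The integrands agree when $D=0$. Otherwise, by Taylor's theorem, they differ by
$$\tfrac12\nabla\psi(0)^\top(y^1-y^0)_S+O(\|(w,u,D)\|^2).$$
The linear term integrates to zero, because (c) with $J=\{i\}$ gives $\int D_i\,d\mu=0$. By (b), the likelihood ratio is $1+O(\Delta)$.

For large $\Gamma$, the posterior probability of each shape is within a factor three of its mass under $\mu$. By (d), either arm has conditional loss $\Omega(1)$.

*Keys.* Let $J$ index the stars in the key $S$. Under $P$, the density of $(W,x_{S'})$ and the reward at $W=v$ is
$$\varphi_{S'}(x_{S'})\int_{W_J=v}\tfrac12\Big(1\pm\frac Z{s\Lambda}\Big)\psi(u^J,0)\,d\mu,$$
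again omitting $Z$ for arm 1. Under $Q$, replace $J$ by $\emptyset$. The integral is $\Theta(\mu(W_J=v))$. By (c), the likelihood ratio is $1+O(\Delta)$ on probing steps and exactly one otherwise.

The posterior on shapes is within a factor three of $\mu(\cdot\mid W_J=v)$. For $v\le-1$, the shape $(v,0)$ gives arm 2 loss $\Omega(1)$. For $v=0$, choose $i\notin J$. The shapes $(0,\pm\delta e_i)$ give either arm loss $\Omega(\delta)$.

Lemma 3 now gives regret $\Omega(T^{2a/(1+2a)-8/r}/\log T)-1$, which proves the theorem. ∎

**Proof of Theorem 2.** Let $\lambda=\log|\mathcal G|$. We may assume $\lambda\le T$. Put $\eta=(\lambda/T)^{1/5}$ and $B=3Kd^2$. At step $t$, draw $\theta^{(t)}$ from exponential weights on $\mathcal G$. With probability $1-\eta$, ask its support, act greedily, and set $\hat\ell_t=0$. Otherwise pull a uniform arm $i$, ask two independent uniform features $j,j'$, and set
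$$\hat\ell_t(\theta)=\frac K\eta\big(d^2\theta_{ij}\theta_{ij'}X_{tj}X_{tj'}-2d\,\theta_{ij}X_{tj}Y_t\big).$$
Up to a term independent of $\theta$, the conditional mean of this loss is $E_t(\theta)=\sum_i(X_t^\top(\theta_i-\beta_i))^2$. The loss is bounded by $B/\eta$ and has second moment at most $B^2/\eta$.

The learning rate $\zeta=\sqrt{\eta\lambda/T}/B$ satisfies $\zeta|\hat\ell_t|\le1$. The standard second-order bound for exponential weights, with comparator $\beta^\circ$, gives
$$\mathbb E\sum_tE_t(\theta^{(t)})\le\frac KT+\frac\lambda\zeta+\frac{\zeta TB^2}\eta\le3B\sqrt{T\lambda/\eta}.$$
A greedy step has regret at most $2\sqrt{E_t(\theta^{(t)})}$. By Cauchy–Schwarz,
$$\mathbb ER_T\le2\eta T+2\big(3BT\sqrt{T\lambda/\eta}\big)^{1/2}=O(d\sqrt K\lambda^{1/5}T^{4/5}).\qquad∎$$

## E Proofs for Theorems 3 and 4

**Proof of Theorem 3.** With the sum taken over the steps so far in the current epoch, let
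$$\Phi_{l,i,i'}(\theta)=\sum_tX_t^\top(\theta_i-\beta_i)\,\phi\big(X_t^\top(\theta_i^l-\theta_{i'}^l)\big).$$
Then $\hat\Phi-\Phi$ is a martingale. The increments of $\hat\Phi$ are at most $B/\eta$ in absolute value and have second moment at most $B^2/\eta$, where $B=O(d^2K^3\log(1+2T))$. Apply Freedman's inequality with a union bound over time intervals, indices and $\theta\in\mathcal G$. With probability at least $1-1/T$, we always have $|\hat\Phi-\Phi|\le\tau$. Work on this event. Since $|\Phi(\beta^\circ)|\le\log(1+2T)\le\tau$, the point $\beta^\circ$ is never deleted.

*Number of epochs.* Suppose a deletion leaves the dimension $e$ of $\mathcal C$ unchanged. An affine function exceeds $4(m+1)\tau$ in absolute value at an old vertex, and is at most $2\tau$ in absolute value at every new vertex. So that old vertex has a barycentric coordinate larger than $2$ in absolute value with respect to the new simplex. Substituting it for the corresponding new vertex more than doubles the volume. Hence the largest volume has at least halved.

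For simplices on our grid, $e!$ times the volume lies in $[T^{-e},(2K)^e]$. The dimension drops at most $m$ times, so there are $O(m^2\log(KT))$ epochs.

*Regret in an epoch.* Increments are at most $\tau$, so $|\Phi|\le(4m+6)\tau$ at every vertex throughout the epoch. For two arms $i,i'$, write $z_t(\theta)=X_t^\top(\theta_i-\theta_{i'})$ and $z_t^l=z_t(\theta^l)$. Since $\phi$ is odd,
$$(\Phi_{l,i,i'}+\Phi_{l,i',i})(\theta)=\sum_t(z_t(\theta)-z_t(\beta))\,\phi(z_t^l).$$
Use this with indices $l$ and $0$, at both $\theta^l$ and $\theta^0$. It yields
$$\sum_t(z_t^l-z_t^0)\big(\phi(z_t^l)-\phi(z_t^0)\big)\le8(4m+6)\tau,\tag6$$
where every summand is nonnegative.

Consider a greedy step at which $i$ is optimal and $i'$ is pulled, so that $z_t^0\le0$. Let $\sigma=\max_l|z_t^l-z_t^0|$. By maximality of the simplex, the barycentric coordinates of $\beta^\circ$ lie in $[-1,1]$. Thus $z_t(\beta^\circ)\le z_t^0+m\sigma$.

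If $\sigma\le1/T$ or $|z_t^0|>m\sigma$, the regret is at most $(m+2)/T$. Otherwise, for the maximizing $l$, we have $\phi'\ge1/((m+2)\sigma)$ between $z_t^0$ and $z_t^l$. The regret is then at most
$$\frac2T+m\sigma\le\frac2T+m(m+2)(z_t^l-z_t^0)\big(\phi(z_t^l)-\phi(z_t^0)\big).$$
Sum (6) over $l,i,i'$ and over epochs. Exploration and the failure event add at most $2\eta T+2$ in expectation. ∎

**Proof of Theorem 4.** Take $r\ge20/\epsilon$, $n>\max\{r,8r/\epsilon\}$, and a multiple $b\ge k$ of $20n$. Let $\Delta=T^{-1/3}$, and choose a prime $N\in[T^{1/n},2T^{1/n}]$. Both environments have $x=\xi+y$, with $y$ drawn independently of $\xi$ as follows.

- With probability $1-\Delta$, take $y=w1_{B_0}$ and $Z=w$, with $w$ uniform on the odd integers in $[1-2n,1]$.
- With probability $\Delta$, the user is *rare*. Take $y=(1-2n)1_{B_0}+2\zeta$, where $\zeta$ is a vector of bits supported on $B_1\cup\dots\cup B_n$.

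Under $Q$, the bits are independent with mean $1/N$, and rare users have $Z=0$. Under $P$, replace the bit of star $i$ by $1\{f(i)=0\}$, where $f$ is an independent uniform polynomial of degree below $r$ over $\mathbb F_N$. Set $Z=\sum_{j\in S^*}x_j$. With $v_0=1-2n+2r\le-1$, the preliminary conditions of Lemma 3 hold.

Let $S$ contain at most $r$ stars. The star bits are $r$-wise independent, so $y_S$ and the indicator of rarity have the same joint law under $P$ and $Q$. The likelihood ratio is therefore one for arm 1 and $1+O(P(\text{rare}\mid x_S))$ for arm 2.

By Lemma 2, posteriors for $y$ are within a constant factor of the prior, conditioned on $W$ if $S$ contains a key. So $P(\text{rare}\mid x_S)=O(\Delta)$. A non-probing pull of arm 2 has $W=1$. For a rare user this requires all $n$ bits of the key to equal one, so in that case $P(\text{rare}\mid x_S)=O(N^{-n})=O(1/T)$. This verifies the first hypothesis.

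Users who are not rare give every probing step conditional loss $\Omega(1)$. A marked step pulls arm 1. If its key contains $j\le r$ stars, consider the event that the user is rare, $f$ is the zero polynomial, and exactly $r-j$ of the key's other bits equal one. This event has probability $\Omega(\Delta N^{-2r})$, and it forces $W=v_0$ and $Z=1$. So the second hypothesis holds with $\delta=\Delta N^{-2r}$.

Lemma 3 gives regret $\Omega(T^{2/3-2r/n-8/r}/\log T)-1$, which proves the theorem. ∎
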